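\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\seg}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dis}{dis}

\title{How Narrow Can the Extra Layers of a Deep Neural Network Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network with $m$ outputs keeps its expressive power when any number of hidden layers of width $m$ are attached to it, provided that the activation function has a nonzero derivative somewhere. Is any smoothness really needed? If not, how narrow can the attached layers be? We show that: 1) width $m+1$ is enough for every continuous activation function, at every depth; 2) for a non-polynomial activation function, width $m$ is enough if and only if the function is almost monotone on suitable intervals, and a smaller width is never enough. This determines the minimal width exactly. It equals $m$ for the Cantor function and $m+1$ for a Weierstrass function. The proof uses the mountain climbing theorem on $m$ nested scales. As an application, for every continuous non-polynomial activation function and every training set, we construct networks of any depth at least two that have zero training loss and follow a prescribed wrong function away from the data.
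\end{abstract}

\section{Introduction}
Fully connected networks with one hidden layer approximate all continuous functions on compact sets whenever their continuous activation function is not a polynomial \cite{llps}. It is natural to expect that a few additional narrow layers do not destroy this property. Guan \cite[Theorem 2.1]{guan} proved this for ReLU-like and $C^2$ activation functions, and used it to build networks of any depth that fit their training data and fail elsewhere. We remove all regularity assumptions other than continuity, and find the exact width that the additional layers need.

Throughout, $\sigma:\R\to\R$ is continuous and acts on vectors componentwise, $\Omega\subset\R^d$ is compact, and $|\cdot|$ is the maximum norm. A network with $K$ hidden layers is a map
$$
A_K\circ\sigma\circ A_{K-1}\circ\cdots\circ\sigma\circ A_0
$$
with affine maps $A_i$. Let $\NN_K$ be the class of these networks, with no restriction on the widths. Let $\NN_{K,N}(w)$ be the class of networks with $K+N$ hidden layers whose last $N$ hidden layers have width $w$. Since neurons may be left idle, every positive result for width $w$ also holds for any prescribed widths $\geq w$. For a training set $\{{\bf x}_l,y_l\}_{l=1}^L$ with distinct ${\bf x}_l\in\Omega$ and $y_l\in\R^m$, the cost of a network $\Phi$ is
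\begin{equation}\label{cost}
\frac1L\sum_{l=1}^L|y_l-\Phi({\bf x}_l)|^p,\qquad p=1\text{ or }2 .
\end{equation}
A network of zero cost is a global optimum.

Section \ref{s2} states the main theorem and reduces it to three propositions. Section \ref{s3} contains the principal construction, which gives width $m+1$, first for one output and then for any number of outputs. Section \ref{s4} treats width $m$, the lower bounds and two examples. Failing global optima are constructed in Section \ref{s5}, and Section \ref{s6} concludes.

\section{Extending Shallow Networks to Any Depth with Any Continuous Activation Function}\label{s2}

The known extensions make each attached layer imitate the identity. If $\sigma'(c)\neq0$, one neuron does so, because
\begin{equation}\label{trick}
\frac{\sigma(c+\delta t)-\sigma(c)}{\delta\,\sigma'(c)}\longrightarrow t\qquad(\delta\to0)
\end{equation}
uniformly for bounded $t$. This device underlies \cite[Theorem 2.1]{guan} and appears earlier in Kidger and Lyons \cite[Lemma 4.1]{kl}. It gives attached layers of width $m$. Kidger and Lyons also treat the nowhere differentiable functions $\sin t+r(t)e^{-t}$, with $r$ bounded, continuous and nowhere differentiable, for which one neuron still approximates the identity \cite[Lemma 4.14]{kl}. A point of nonzero derivative is likewise assumed in general results on networks all of whose layers are narrow \cite{gripenberg,kl,shin}. For an arbitrary non-polynomial $\sigma$ one can approximate the identity by wide shallow networks, see \cite[Chapter 3]{pz}, but the width then depends on the accuracy. We know of no earlier bound that is independent of the accuracy and valid for all continuous $\sigma$. Example \ref{cantor} shows that imitating the identity cannot give one.

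We call $\sigma$ \emph{almost monotone} if for every $\epsilon>0$ there are an interval $[p,q]$ and a choice of $g=\sigma$ or $g=-\sigma$ such that
\begin{equation}\label{am}
g(q)>g(p),\qquad g(s)-g(t)\leq\epsilon\,\big(g(q)-g(p)\big)\quad\text{for all }p\leq s\leq t\leq q .
\end{equation}
The interval may depend on $\epsilon$. The condition holds if $\sigma$ has a nonzero derivative at one point, and also if $\sigma$ is monotone and nonconstant on one interval.

\begin{theorem}\label{main}
Let $\sigma$ be any continuous function and let $d,m,K,N\geq1$.
\begin{enumerate}
\item[(a)] If $f:\Omega\to\R^m$ is a uniform limit of networks in $\NN_K$, then it is a uniform limit of networks in $\NN_{K,N}(m+1)$. If $\sigma$ is almost monotone, the same holds with $\NN_{K,N}(m)$.
\item[(b)] If $\sigma$ is not a polynomial, the least $w$ for which $\NN_{K,N}(w)$ is dense in $C([0,1]^d,\R^m)$ is
$$
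w_{\min}=\begin{cases} m&\text{if $\sigma$ is almost monotone},\\ m+1&\text{otherwise}.\end{cases}
$$
Both cases occur.
\end{enumerate}
\end{theorem}

The idea is to let the wide layers send a coded version of $f$, which the narrow layers decode. We say that $\sigma$ \emph{decodes with width $w$} if for every $N\geq1$, every closed cube $Q\subset\R^m$ and every $\epsilon>0$ there are a continuous map $U:Q\to\R^w$ and a network $T:\R^w\to\R^m$ with $N$ hidden layers of width $w$ such that
\begin{equation}\label{code}
|T(U(s))-s|<\epsilon\qquad\text{for all }s\in Q .
\end{equation}
By an affine change of variables it is enough to consider $Q=[0,1]^m$.

\begin{proof}[Proof of Theorem \ref{main}]
Part (a) is trivial for constant $\sigma$. For a nonconstant polynomial it follows by using \eqref{trick} $N$ times in each of the $m$ coordinates.

Let $\sigma$ be non-polynomial. By \cite{llps}, $\NN_1$ is dense in the continuous maps on any compact set, in all input and output dimensions. Composing with approximations of the identity from $\NN_1$ shows that every $\NN_K$ is dense as well. Suppose that $\sigma$ decodes with width $w$, and let $f:\Omega\to\R^m$ be continuous. Take $U,T$ as in \eqref{code} for a cube containing $f(\Omega)$. If $\Phi\in\NN_K$ is close enough to $U\circ f$, then $|T\circ\Phi-f|<2\epsilon$ on $\Omega$, because $T$ is uniformly continuous on bounded sets. The last affine map of $\Phi$ merges with the first one of $T$, so $T\circ\Phi\in\NN_{K,N}(w)$. Hence $\NN_{K,N}(w)$ is dense.

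Proposition \ref{upper} shows that $\sigma$ decodes with width $m+1$. Proposition \ref{upperm} shows that an almost monotone $\sigma$ decodes with width $m$. This proves (a) and the upper bounds in (b). The lower bounds are Proposition \ref{lower}, and Examples \ref{cantor} and \ref{weier} exhibit the two cases.
\end{proof}

\section{Constructions for General Continuous Activation Functions}\label{s3}

A neuron cannot increase its output steadily if it must cross deep valleys of $\sigma$. A second neuron can cancel these valleys, and one such pair for each output would give width $2m$. To reach $m+1$, we split one neuron that is already in use into two. The first of them keeps doing the old job, while tiny variations in their difference carry a new output.

\subsection{Building Blocks}
All functions in this subsection are continuous and real valued on $[0,1]$. A function is \emph{nowhere constant} if it is constant on no interval of positive length. We write $\seg pq$ for the closed interval between $p$ and $q$, in either order, and $\osc$ for maximum minus minimum. A \emph{slope} of $g$ is an ordered pair $(p,q)$ such that
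$$
g(p)<g(q)\qquad\text{and}\qquad g(p)\leq g\leq g(q)\ \text{ on }\seg pq .
$$
We call $p$ its \emph{foot} and $q$ its \emph{top}. If $g$ takes the values $a<a'$, then a closest pair of points with these two values is a slope.

We use the mountain climbing theorem of Homma \cite[Theorem 1]{homma}: if $g,h:[0,1]\to[0,1]$ are continuous, nowhere constant and fix $0$ and $1$, then $g\circ\alpha=h\circ\beta$ for some continuous $\alpha,\beta:[0,1]\to[0,1]$ that fix $0$ and $1$. After affine changes of variables it reads as follows.

\begin{prop}[Homma]\label{homma}
Let $g,h$ be nowhere constant, with slopes $(p,q)$ and $(p',q')$ respectively. There is a path $(u,v)$ in $[0,1]^2$ from $(p,p')$ to $(q,q')$ along which the point $(g(u),h(v))$ stays on the line segment joining $(g(p),h(p'))$ to $(g(q),h(q'))$.
\end{prop}

Intervals of constancy are removed by the classical monotone--light factorization, which is elementary in one variable.

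\begin{prop}\label{light}
If $g$ is nonconstant, there is a continuous nondecreasing surjection $\chi:[0,1]\to[0,1]$ such that $\chi(s)=\chi(t)$ exactly when $g$ is constant on $\seg st$. Then $g=\tilde g\circ\chi$ with $\tilde g$ continuous and nowhere constant, and $\tilde g$ is a uniform limit of functions $g\circ\xi$ with $\xi:[0,1]\to[0,1]$ continuous.
\end{prop}
\begin{proof}
Enumerate the rationals in $[0,1]$ as $r_1,r_2,\dots$, and let $\chi(t)$ be the sum
$$
\sum_{i\geq1}2^{-i}\osc\big(g;[r_i,\max(r_i,t)]\big)
$$
divided by its value at $t=1$. Each term is continuous and nondecreasing. If $g$ is constant on $[s,t]$, so is each term. Otherwise $g$ is nonconstant on $[r_i,t]$ for some $r_i\in(s,t)$, and that term increases strictly between $s$ and $t$. This gives the stated property of $\chi$. Since $\chi$ is a quotient map, the factorization follows.

For $0<\theta<1$, let $\xi$ be the inverse of the homeomorphism $(1-\theta)\chi+\theta\,\mathrm{id}$. Then $|\chi(\xi(t))-t|\leq\theta$, so $g\circ\xi\to\tilde g$ uniformly as $\theta\to0$.
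\end{proof}

The next proof passes alternately to maxima and minima, a device that also occurs in \cite{homma}.

\begin{prop}\label{chain}
Any two slopes of a function $\rho$ that lie in a closed interval $J$ are joined by a finite sequence of slopes in $J$ in which consecutive members have the same foot or the same top.
\end{prop}
\begin{proof}
Let $C^+(p)$ be the component of $p$ in $\{t\in J:\rho(t)\geq\rho(p)\}$, and let $C^-(q)$ be the component of $q$ in $\{t\in J:\rho(t)\leq\rho(q)\}$. Starting from a slope $(p_0,q_0)$, let $q_{k+1}$ maximize $\rho$ on $C^+(p_k)$, and let $p_{k+1}$ minimize $\rho$ on $C^-(q_{k+1})$. Then $(p_k,q_{k+1})$ and $(p_{k+1},q_{k+1})$ are slopes, $\rho(p_k)$ is nonincreasing, and $\rho(q_k)$ is nondecreasing.

By compactness and uniform continuity, there are $1\leq k<l$ with $p_k,p_l$ so close that $\rho<\rho(q_0)$ on $\seg{p_k}{p_l}$. Then $p_l\in C^-(q_k)$, so $\rho(p_l)\geq\rho(p_k)$. Consequently $\rho(p_{k+1})=\rho(p_k)$.

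Thus $\rho\geq\rho(p_k)$ on $C^-(q_{k+1})$, while $\rho\leq\rho(q_{k+1})$ on $C^+(p_k)$. Both intervals contain $p_k$ and $q_{k+1}$, so they coincide. At an endpoint of this interval interior to $J$, the function $\rho$ would equal both $\rho(p_k)$ and $\rho(q_{k+1})$, which is impossible. Hence the interval is $J$.

We have joined $(p_0,q_0)$ to a slope whose foot minimizes $\rho$ on $J$ and whose top maximizes it. Two such slopes $(p,q)$ and $(p',q')$ are joined through $(p,q')$.
\end{proof}

Let $E(h)$ consist of $h(0)$, $h(1)$ and the values of $h$ at its local extrema, strict or not. This set is countable, since each local extreme value is the maximum or minimum of $h$ on an interval with rational endpoints.

\begin{prop}\label{move}
Let $(p_1,v),\dots,(p_k,v)$, $k\geq1$, be slopes of $h$ with $h(v)\notin E(h)$. For all small $|c|$ there are points $v(c)$ such that $v(c)\to v$ as $c\to0$ and
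$$
h(v(c))=h(v)+c,\qquad h\leq h(v(c))\ \text{ on each }\seg{p_i}{v(c)} .
$$
The same holds for slopes with a common foot, with the inequality reversed.
\end{prop}
\begin{proof}
The point $v$ is interior and is not a local maximum. So all $p_i$ lie on one side of it, say the left, and $h$ exceeds $h(v)$ at points arbitrarily close to $v$ on the right. Put $p=\min_i p_i$. We have $h<h(v)$ on $[p,v)$, since equality would give a local maximum with value $h(v)$.

Let $v(c)$ be the first point to the right of $p$ at which $h=h(v)+c$. For every small $\zeta>0$,
$$
\max_{[p,v-\zeta]}h<h(v)<\max_{[v,v+\zeta]}h .
$$
Hence $v(c)$ exists for small $|c|$ and tends to $v$. For such $c$ we have $h\leq h(v)+c$ on $[p,v(c)]$, and this interval contains all $p_i$. For a common foot, apply the result to $-h$.
\end{proof}

\subsection{Splitting One Neuron into Two}
For $n\geq1$ and $1\leq j\leq n$, put $J_j=[\frac{j-1}n,\frac jn]$, and let $J_j^*$ be the union of the $J_i$ with $|i-j|\leq2$. The following proposition shows that a pair of neurons can imitate a single function $\rho$ while their difference is held at any small prescribed value. It is important that $\rho$ does not depend on $\eta$.

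\begin{prop}\label{ladder}
Let $g,h$ be nowhere constant. There are $b\in\R$ and a nowhere constant function $\rho$ such that, with
$$
G(u,v)=h(v)-g(u)-b,
$$
the following holds. For every $\eta>0$ there are $n\geq1$, $\lambda>0$ and points $P_j(c)\in[0,1]^2$, for $1\leq j\leq n$ and $|c|\leq\lambda$, with this property: whenever $|j-j'|\leq2$ and $-\lambda\leq c\leq c'\leq\lambda$, some path $(u,v)$ in $[0,1]^2$ from $P_j(c)$ to $P_{j'}(c')$ satisfies
\begin{equation}\label{lad}
c\leq G(u,v)\leq c',\qquad |g(u)-\rho(t)|<\eta\ \text{ for all }t\in J_j^* .
\end{equation}
\end{prop}
\begin{proof}
\emph{Step 1: the function $\rho$.} The ranges of $g$ and $h-b$ share an interval $[a,a']$, $a<a'$, for all $b$ in a nonempty open interval. Only countably many $b$ have $E(g)\cap E(h-b)\neq\emptyset$. Fix any other $b$ in that open interval and replace $h$ by $h-b$. Now
\begin{equation}\label{generic}
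E(g)\cap E(h)=\emptyset,\qquad G(u,v)=h(v)-g(u).
\end{equation}
Proposition \ref{homma}, applied to slopes from level $a$ to level $a'$, gives continuous $\alpha,\beta:[0,1]\to[0,1]$ such that $\rho:=g\circ\alpha=h\circ\beta$ is nonconstant. On an interval where $\rho$ is constant, $\alpha$ and $\beta$ are constant, because $g,h$ are nowhere constant. So $\alpha,\beta,\rho$ all factor continuously through the map $\chi$ that Proposition \ref{light} assigns to $\rho$. We may therefore assume that $\rho$ is nowhere constant.

If $(p,q)$ is a slope of $\rho$, then $(\alpha(p),\alpha(q))$ is a slope of $g$, since $\seg{\alpha(p)}{\alpha(q)}\subset\alpha(\seg pq)$. Likewise $(\beta(p),\beta(q))$ is a slope of $h$.

\emph{Step 2: a finite graph.} Given $\eta$, choose $n$ so that $\osc(\rho;J_j^*)<\eta/2$ for all $j$. Pick a slope $e_j$ of $\rho$ in each $J_j$. By Proposition \ref{chain}, join $e_j$ to $e_{j+1}$ by slopes in $J_j\cup J_{j+1}$. Let $\Gamma$ be the finite graph whose edges are all these slopes and whose vertices are their feet and tops. A point that serves both as a foot and as a top counts as two vertices. Let $z_j$ be the foot of $e_j$. If $|j-j'|\leq2$, then $\Gamma$ contains a walk of positive length from $z_j$ to $z_{j'}$ whose edges lie in $J_j^*$. For $j=j'$ we go up and down $e_j$.

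\emph{Step 3: moving the vertices.} Let $z$ be a vertex. If $\rho(z)\notin E(h)$, apply Proposition \ref{move} to $h$ and the images under $\beta$ of the edges at $z$. This gives points $v(c)$ near $\beta(z)$, and we set $R_z(c)=(\alpha(z),v(c))$. Otherwise $\rho(z)\notin E(g)$ by \eqref{generic}. The same proposition for $g$ then gives points $u(c)$ near $\alpha(z)$, and we set $R_z(c)=(u(-c),\beta(z))$. In both cases
$$
G(R_z(c))=c,\qquad R_z(c)\to(\alpha(z),\beta(z))\ \text{ as }c\to0,
$$
and the value of $g$ at the first coordinate of $R_z(c)$ is within $|c|$ of $\rho(z)$.

We claim that there is $\lambda\in(0,\eta/2)$ such that, for every edge $(p,q)$ and all $|c|,|c'|\leq\lambda$, the first coordinates of $R_p(c),R_q(c')$ form a slope of $g$ and the second coordinates form a slope of $h$. Since $\Gamma$ is finite, it suffices to treat one edge. The two coordinates are handled alike, so consider the second.

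Write $v_0=\beta(p)$ and $v_1=\beta(q)$, and let $v_0',v_1'$ be the second coordinates of $R_p(c),R_q(c')$. Whether or not these points were moved,
$$
h\leq h(v_1')\ \text{ on }\seg{v_0}{v_1'},\qquad h\geq h(v_0')\ \text{ on }\seg{v_0'}{v_1}.
$$
Let $r=(\rho(p)+\rho(q))/2$. For small $\lambda$, continuity gives $h<r$ on $\seg{v_0}{v_0'}$ and $h>r$ on $\seg{v_1}{v_1'}$. In particular $h(v_0')<r<h(v_1')$. The interval $\seg{v_0'}{v_1'}$ is contained both in $\seg{v_0'}{v_0}\cup\seg{v_0}{v_1'}$ and in $\seg{v_0'}{v_1}\cup\seg{v_1}{v_1'}$. Hence $h(v_0')\leq h\leq h(v_1')$ on it, which proves the claim.

\emph{Step 4: the paths.} By the claim and Proposition \ref{homma}, $R_p(c)$ and $R_q(c')$ are joined by a path on which $(g(u),h(v))$ stays on the segment between its end values. On this path $G$ lies between $c$ and $c'$, and $g(u)$ is within $\lambda$ of $[\rho(p),\rho(q)]$. Put $P_j(c)=R_{z_j}(c)$. Concatenate such paths along the walk of Step 2, using $c$ at the start and $c'$ at all later positions. The result satisfies \eqref{lad}.
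\end{proof}

We now glue these paths into a continuous map. A \emph{thin set} is a finite union of closed line segments in $[0,1]^2$, on none of which the first coordinate is constant.

\begin{prop}\label{glue}
Let $g,h,G,\rho,\eta,n,\lambda$ be as in Proposition \ref{ladder}. Let $X$ be a compact metric space, and let $F:X\to[-\lambda,\lambda]$ and $t:X\to[0,1]$ be continuous. Suppose that there is $\theta_0>0$ such that, for every closed interval $I$ of length at most $\theta_0$, the set $F^{-1}(I)$ is a finite disjoint union of closed sets on each of which $\osc t<1/n$. Then for every $\theta>0$ there is a continuous map $(u,v)$ from $X$ into a thin set such that
$$
|G(u,v)-F|<\theta,\qquad |g(u)-\rho(t)|<\eta\qquad\text{on }X .
$$
\end{prop}
\begin{proof}
Take $-\lambda=c_0<\dots<c_M=\lambda$ with gaps smaller than $\min(\theta,\theta_0)/2$, and put $c_{-1}=c_0$, $c_{M+1}=c_M$. By hypothesis, for $0\leq k\leq M$ there is a locally constant map
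$$
j_k:F^{-1}([c_{k-1},c_{k+1}])\to\{1,\dots,n\}\quad\text{with}\quad\dis\big(t(x),J_{j_k(x)}\big)<1/n .
$$
For $1\leq k\leq M$, both $j_{k-1}$ and $j_k$ are defined on $X_k=F^{-1}([c_{k-1},c_k])$. There we have $|j_{k-1}(x)-j_k(x)|\leq2$ and $t(x)\in J^*_{j_{k-1}(x)}$.

For each $k$ and each pair with $|j-j'|\leq2$, take the path from $P_j(c_{k-1})$ to $P_{j'}(c_k)$ given by Proposition \ref{ladder}, parametrized by $[c_{k-1},c_k]$. Replace it by a polygonal path $\gamma_{k,j,j'}$ in $[0,1]^2$ with the same endpoints, whose consecutive vertices have different first coordinates. We choose the polygonal path so close to the original one that the strict inequality in \eqref{lad} persists and $G$ stays within $\theta/2$ of $[c_{k-1},c_k]$. Define
$$
(u,v)(x)=\gamma_{k,\,j_{k-1}(x),\,j_k(x)}\big(F(x)\big),\qquad x\in X_k .
$$
This is continuous on each closed set $X_k$. Where $F(x)=c_k$, the definitions on $X_k$ and $X_{k+1}$ both give $P_{j_k(x)}(c_k)$. So $(u,v)$ is continuous on $X$. It satisfies both estimates, and its image lies in the union of finitely many paths $\gamma_{k,j,j'}$, which is thin.
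\end{proof}

\subsection{One-Dimensional Outputs}
\begin{prop}\label{one}
Let $g_0,g_1$ be nowhere constant and $\epsilon>0$. There are a continuous map $(u_0,u_1)$ from $[0,1]$ into a thin set and an affine map $A:\R^2\to\R$ such that $|A(g_0(u_0(s)),g_1(u_1(s)))-s|<\epsilon$ on $[0,1]$.
\end{prop}
\begin{proof}
Use Proposition \ref{ladder} with $(g,h)=(g_0,g_1)$ and $\eta=1$. Apply Proposition \ref{glue} to $X=[0,1]$, $t\equiv0$, $F(s)=\lambda s$ and $\theta=\lambda\epsilon$. Its hypothesis holds because $t$ is constant. Take $A(y_0,y_1)=(y_1-y_0-b)/\lambda$.
\end{proof}

\subsection{High-Dimensional Outputs}
\begin{prop}\label{high}
Let $m\geq1$, let $g_0,\dots,g_m$ be nowhere constant, and let $\epsilon>0$. There are continuous maps $u_0,\dots,u_m:[0,1]^m\to[0,1]$ and an affine map $A:\R^{m+1}\to\R^m$ such that
$$
\big|A\big(g_0(u_0(s)),\dots,g_m(u_m(s))\big)-s\big|<\epsilon\qquad\text{for all }s\in[0,1]^m,
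$$
and $(u_{m-1},u_m)$ takes its values in a thin set.
\end{prop}
\begin{proof}
We use induction on $m$, starting from Proposition \ref{one}. Let $m\geq2$ and write $s=(s',s_m)$. Let $b,G,\rho$ be given by Proposition \ref{ladder} for $(g,h)=(g_{m-1},g_m)$. Apply the induction hypothesis to the $m$ functions $g_0,\dots,g_{m-2},\rho$. It gives continuous functions $u_0,\dots,u_{m-2},t$ of $s'$ and an affine map $A'$ with
\begin{equation}\label{old}
\big|A'\big(g_0(u_0),\dots,g_{m-2}(u_{m-2}),\rho(t)\big)-s'\big|<\epsilon/2,
\end{equation}
where $(u_{m-2},t)$ takes its values in a thin set $S$. Choose $\eta>0$ so that changing the last argument of $A'$ by less than $\eta$ changes its value by less than $\epsilon/2$. Let $n,\lambda$ correspond to this $\eta$ in Proposition \ref{ladder}.

Define $\psi:S\to\R$ by $\psi(a,a')=g_{m-2}(a)$. We claim that there is $\mu>0$ with the following property:
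\begin{quote}
$(*)$ For every closed interval $I'$ of length at most $2\mu$, the set $\psi^{-1}(I')$ is a finite disjoint union of closed sets of diameter less than $1/n$.
\end{quote}
On a connected subset of a fiber $\psi^{-1}(y)$ the first coordinate is constant, because $g_{m-2}$ is nowhere constant. A vertical line meets $S$ in a finite set, so this subset is a single point. Thus each fiber is compact and totally disconnected. It therefore splits into finitely many disjoint compact sets of diameter less than $1/n$, and these have disjoint open neighborhoods of diameter less than $1/n$. Since $S$ is compact, the neighborhoods cover $\psi^{-1}(V_y)$ for some open interval $V_y\ni y$. Take $2\mu$ smaller than a Lebesgue number of the cover of $\psi(S)$ by the $V_y$. Then each compact set $\psi^{-1}(I')$ is covered by one such family of disjoint open sets, and its intersections with them are closed. This proves $(*)$.

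Now put
\begin{equation}\label{F}
F(s)=\kappa\,\big(g_{m-2}(u_{m-2}(s'))+\mu s_m\big),
\end{equation}
with $\kappa>0$ so small that $|F|\leq\lambda$. Let $I$ be a closed interval of length at most $\theta_0:=\kappa\mu$. For $s\in F^{-1}(I)$, the number $\psi(u_{m-2}(s'),t(s'))$ lies in the interval $I'=\kappa^{-1}I-[0,\mu]$, whose length is at most $2\mu$. Pulling back the decomposition $(*)$ splits $F^{-1}(I)$ into finitely many disjoint closed sets on which $\osc t<1/n$.

So Proposition \ref{glue} applies on $X=[0,1]^m$. With $\theta=\kappa\mu\epsilon$, it gives a continuous map $(u_{m-1},u_m)$ into a thin set such that
$$
|g_{m-1}(u_{m-1})-\rho(t)|<\eta,\qquad|G(u_{m-1},u_m)-F|<\kappa\mu\epsilon .
$$
Write $y_i=g_i(u_i)$. The first inequality, \eqref{old} and the choice of $\eta$ give
$$
|A'(y_0,\dots,y_{m-1})-s'|<\epsilon .
$$
The second inequality and \eqref{F} give
$$
\left|\frac{y_m-y_{m-1}-\kappa\,y_{m-2}-b}{\kappa\mu}-s_m\right|<\epsilon .
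$$
These two affine expressions in $y_0,\dots,y_m$ together define $A$.
\end{proof}

\begin{remark}
The first term in \eqref{F} is what allows the neurons to be shared. Without it, the level sets of $F$ would be whole slices of the cube, on which $t$ varies widely. With it, they break into pieces on which $t$ is nearly constant. The output layer subtracts this term again at no cost in width.
\end{remark}

\begin{prop}\label{upper}
Every nonconstant continuous $\sigma$ decodes with width $m+1$.
\end{prop}
\begin{proof}
Choose a slope $(p,q)$ of $\sigma$ and put
$$
\tau(t)=\frac{\sigma(p+(q-p)t)-\sigma(p)}{\sigma(q)-\sigma(p)} .
$$
The $N$-fold composition $g=\tau\circ\dots\circ\tau$ fixes $0$ and $1$, so it is nonconstant on $[0,1]$. It is computed by $N$ hidden layers of one neuron each. Let $\tilde g$ be as in Proposition \ref{light}, and apply Proposition \ref{high} to $g_0=\dots=g_m=\tilde g$ with error $\epsilon/2$. Choose $\xi$ with $g\circ\xi$ sufficiently close to $\tilde g$. Then
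$$
U=(\xi\circ u_0,\dots,\xi\circ u_m),\qquad T(z_0,\dots,z_m)=A\big(g(z_0),\dots,g(z_m)\big)
$$
satisfy \eqref{code} on $[0,1]^m$, and $T$ has $N$ hidden layers of width $m+1$.
\end{proof}

\section{Networks with Almost Monotone Activation Functions}\label{s4}
In this section we decide when the additional neuron can be saved.

\begin{prop}\label{upperm}
An almost monotone $\sigma$ decodes with width $m$.
\end{prop}
\begin{proof}
Working coordinatewise, we may take $m=1$. First let $N=1$. Take $g$ and $[p,q]$ from \eqref{am}, and rescale the values of $g$ affinely so that $g(p)=0$ and $g(q)=1$. For $0\leq k\leq n$, let $t_k$ be the first point of $[p,q]$ at which $g=k/n$. Then $t_0<\dots<t_n$, and
$$
k/n-\epsilon\leq g\leq(k+1)/n\qquad\text{on }[t_k,t_{k+1}].
$$
The piecewise linear map $U$ with $U(k/n)=t_k$ satisfies $|g(U(s))-s|\leq\epsilon+1/n$, which can be made arbitrarily small.

Suppose next that $(U,T)$ has $N$ hidden layers and error less than $\epsilon$. Take a one-layer pair $(U',T')$ for an interval containing the range of $U$. If its error is small enough, then $(U'\circ U,\,T\circ T')$ has $N+1$ hidden layers and error less than $2\epsilon$.
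\end{proof}

\begin{prop}\label{lower}
There is a continuous $f:[0,1]^d\to\R^m$ with the following property. If $f$ is a uniform limit of networks whose last hidden layer has width $w\leq m$, then $w=m$ and $\sigma$ is almost monotone. The earlier layers may be arbitrary.
\end{prop}
\begin{proof}
Let $\gamma:[0,1]\to\R^m$ be the polygonal path with vertices $0,e_1,e_1+e_2,\dots,e_1+\dots+e_m$, where the $e_i$ are the standard basis vectors. Put $f({\bf x})=\gamma(x_1)$. Take a network within $\epsilon$ of $f$, where $\delta:=m\epsilon<1/2$, and restrict it to the $x_1$-axis. It has the form $B\sigma(z(x_1))+b$, with an $m\times w$ matrix $B$ and a continuous map $z$.

Let $\ell$ be a row vector with $|\ell|=1$ and $\ell_i=1$ for some $i$. Parametrize the $i$th edge of $\gamma$ linearly by $s\in[0,1]$, and regard $z$ as a function of $s$. On this edge $\ell\gamma=s+\text{const}$. So for some constant $a'$,
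\begin{equation}\label{edge}
|\ell B\,\sigma(z(s))+a'-s|\leq\delta\qquad(0\leq s\leq1).
\end{equation}
As $\delta<1/2$, this excludes $\ell B=0$. Every nonzero row vector has a multiple of the above form, so $B$ has rank $m$ and $w=m$.

Now let $\ell$ be such a multiple of the first row of $B^{-1}$. Then \eqref{edge} reads $|g(z_1(s))-s|\leq\delta$, where $g=a\sigma+a'$ and $a\neq0$. In particular $z_1(0)\neq z_1(1)$. Replacing $s$ by $1-s$ and $g$ by $1-g$ if necessary, we may assume that $p:=z_1(0)<q:=z_1(1)$. For $p\leq t\leq t'\leq q$, the path $z_1$ first reaches $t$ no later than it first reaches $t'$. Hence
$$
g(t)-g(t')\leq2\delta,\qquad g(q)-g(p)\geq1-2\delta .
$$
This is \eqref{am} for $\sigma$ or $-\sigma$, with the constant $2\delta/(1-2\delta)$, which tends to $0$ with $\epsilon$.
\end{proof}

\begin{example}\label{cantor}
Let $\sigma$ be the Cantor function, extended by $0$ and $1$ outside $[0,1]$. It is monotone, so $w_{\min}=m$. Nevertheless, networks of bounded width cannot approximate the identity on $[0,1]$.
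\end{example}
Indeed, an interval of length $r$ contains a triadic interval of length greater than $r/6$, and $\sigma$ is constant on the middle third of the latter. Apply this to the $w$ neurons of the first hidden layer, one after another. The whole network is then constant on a subinterval of $[0,1]$ of length $18^{-w}$, so its distance from the identity is at least $18^{-w}/2$.

\begin{example}\label{weier}
For the Weierstrass function $\sigma(t)=\sum_{k\geq0}2^{-k}\cos(8^k\pi t)$ we have $w_{\min}=m+1$. In particular, for scalar targets a single attached layer of width one destroys universality, while any number of attached layers of width two preserve it.
\end{example}
To see this, compare $\sigma$ at $j8^{-k}$ and $(j+1)8^{-k}$. The terms of index above $k$ agree. The $k$th terms differ by $2\cdot2^{-k}$, and the earlier terms differ by at most $\frac\pi32^{-k}$ in total. Since $2>\pi/3$, this gives the lower bound in
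$$
c\,\min(r,1)^{1/3}\leq\osc(\sigma;I)\leq C\min(r,1)^{1/3}
$$
for all intervals $I$ of length $r$, with absolute constants $c,C>0$. The upper bound follows from $\osc(\sigma;I)\leq\sum_k2^{-k}\min(2,8^k\pi r)$.

Suppose that \eqref{am} holds, put $H=g(q)-g(p)$, and divide $[p,q]$ into $n$ equal parts. By the two bounds, the oscillation on each part is at least $(c/C)n^{-1/3}H$. By \eqref{am}, the oscillation on a part $[s,t]$ is at most $g(t)-g(s)+2\epsilon H$. Summing over the parts gives
$$
(c/C)\,n^{2/3}\leq1+2n\epsilon .
$$
Fixing $n$ so that the left side exceeds $2$, we get $\epsilon>1/(2n)$. So $\sigma$ is not almost monotone. It is not a polynomial, being bounded and nonconstant.

\begin{remark}
Unlike \eqref{trick}, our proof chooses the first $K$ layers anew. One may instead keep a given bounded network unchanged, on any domain. Apply Theorem \ref{main}(b) with $K=1$ to the identity on a cube containing the range of that network. For non-polynomial $\sigma$ this attaches one wide layer, followed by any number of layers of width $w_{\min}$. Example \ref{cantor} shows that such an approximation of the identity cannot in general do without the wide layer.
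\end{remark}

\section{Global Optima That Fail for Any Non-Polynomial Activation Function}\label{s5}
For training data on a grid, Guan \cite{guan} constructed ReLU and Parametric ReLU networks of zero cost that vanish away from the data, and Sigmoid networks of small cost that almost vanish there. Earlier, M\"ucke and Steinwart \cite{ms} constructed interpolating ReLU networks for general data that fail to learn in a strong sense. The decoders above give exact global optima for all continuous non-polynomial activation functions.

\begin{prop}\label{fail}
Let $\sigma$ be continuous and not a polynomial, let $K,N\geq1$ and $w\geq w_{\min}$. For every training set, every continuous $\varphi:\Omega\to\R^m$ and every $\epsilon\in(0,1)$, there is $\Psi\in\NN_{K,N}(w)$ whose cost \eqref{cost} is zero and which satisfies
$$
|\Psi({\bf x})-\varphi({\bf x})|<\epsilon\qquad\text{for all }{\bf x}\in\Omega\text{ with }\dis\big({\bf x},\{{\bf x}_l\}_{l=1}^L\big)>\epsilon .
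$$
\end{prop}
\begin{proof}
Let $Q$ be a cube containing $\varphi(\Omega)$ and all points within distance $1$ of some $y_l$. By Propositions \ref{upper} and \ref{upperm}, there are $U,T$ satisfying \eqref{code} with error $\epsilon/2$. The map $s\mapsto y_l+s-T(U(s))$ sends the cube $|s-y_l|\leq\epsilon/2$ into itself. By Brouwer's theorem it has a fixed point $s_l$, so that $T(U(s_l))=y_l$. Using disjointly supported bumps and the convexity of $Q$, choose a continuous $f:\Omega\to Q$ with $f({\bf x}_l)=s_l$ that equals $\varphi$ at distance more than $\epsilon$ from the data.

We finish with a standard correction argument. The scalar networks in $\NN_K$ form a dense linear subspace of $C(\Omega)$. Evaluation at the data therefore maps them onto $\R^L$, and we can fix $\phi_1,\dots,\phi_L\in\NN_K$ with $\phi_l({\bf x}_k)=\delta_{lk}$. If $\Phi_0\in\NN_K$ tends uniformly to $U\circ f$, then so does
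$$
\Phi=\Phi_0+\sum_{l=1}^L\big(U(s_l)-\Phi_0({\bf x}_l)\big)\phi_l\in\NN_K,
$$
and $\Phi({\bf x}_l)=U(s_l)$. Hence $\Psi=T\circ\Phi$ satisfies $\Psi({\bf x}_l)=y_l$, and $|\Psi-f|<\epsilon$ on $\Omega$ once $\Phi_0$ is close enough.
\end{proof}

\begin{remark}
The choice $\varphi=0$ gives outputs that are negligible away from the data. Taking for $\varphi$ the negative of a continuous scalar target gives the wrong sign away from the data, wherever the target exceeds $\epsilon$ in absolute value. In contrast with the explicit constructions in \cite{guan,ms}, Proposition \ref{fail} does not bound the widths of the first $K$ layers.
\end{remark}

\section{Conclusions}\label{s6}
Continuity of the activation function is enough to extend the expressive power of a network to any depth through layers of fixed width. For non-polynomial activation functions the minimal width is $m$ or $m+1$. It does not depend on the input dimension or on the number of layers, and the elementary condition \eqref{am} decides between the two values. The same architectures contain global optima with prescribed behavior away from the training data. Our construction is qualitative: it uses $m$ successively finer scales and correspondingly large output weights. It remains open how large these weights and the first layers must be for a given accuracy.

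\end{document}
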